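\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Quarter-Turn Proof of the\\ Entropy Power Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof of the entropy power inequality is presented for independent random vectors with densities, finite second moments and finite differential entropies. In one dimension, the sum is a function of a uniform point of the unit square. A quarter turn of the square produces a second copy of the sum, and the inequality follows from the subadditivity of entropy for the two copies. The chain rule then gives all dimensions. No Gaussian variable, multivariate transport map or approximation argument is needed for the inequality. The equality case follows from the same chain rule after adding Gaussian noise once. The densities need not be continuous or positive.
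\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon's} entropy power inequality (EPI)~\cite{Shannon48} asserts that independent random vectors $X,Y$ in $\R^n$ with densities and finite second moments satisfy
\begin{equation}\label{shannon}
e^{\frac2n h(X+Y)}\geq e^{\frac2n h(X)}+e^{\frac2n h(Y)}.
\end{equation}
Stam~\cite{Stam59} and Blachman~\cite{Blachman65} derived it from an inequality for Fisher information, and Lieb~\cite{Lieb78} from the sharp Young inequality. Later proofs used restricted Minkowski sums~\cite{SzarekVoiculescu00}, mean-squared estimation~\cite{VerduGuo06}, mutual information~\cite{Rioul11}, stochastic calculus~\cite{Lehec13} and rearrangements~\cite{WangMadiman14}. Rioul~\cite{Rioul17} found a particularly short one based on a change of variables.

It is customary to work with Lieb's form~\eqref{epi} below, which is equivalent to~\eqref{shannon} by scaling~\cite{Lieb78,DemboCoverThomas91}. Call a random vector, or its law, \emph{admissible} if it has a density, finite second moments and finite differential entropy. The first two conditions already ensure that the entropy is defined and less than $+\infty$ (see the Appendix), so the third excludes only a case where~\eqref{epi} is trivial.

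\begin{theorem}[EPI]
If $X$ and $Y$ are independent admissible random vectors in $\R^n$ and $0<\lambda<1$, then
\begin{equation}\label{epi}
h(\sqrt{\lambda}\,X+\sqrt{1-\lambda}\,Y)\geq\lambda h(X)+(1-\lambda)h(Y).
\end{equation}
The two sides are equal exactly when $X$ and $Y$ are Gaussian and have the same covariance matrix.
\end{theorem}

This is the theorem of~\cite{Rioul17} without its assumption that the densities are continuous and positive. The statement is known, even without moment conditions~\cite{GavalakisKontoyiannis25,ElFartass26}; the contribution here is the proof. Throughout, we write
\begin{equation*}
a=\sqrt\lambda,\qquad b=\sqrt{1-\lambda},\qquad S=aX+bY.
\end{equation*}
The vector $S$ is again admissible, because $h(S)\geq h(S|Y)=h(X)+n\log a>-\infty$.

Most proofs of~\eqref{epi} integrate along a Gaussian perturbation or pass to a limit in another inequality. Two arguments that do neither are the closest to ours:
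\begin{itemize}
\item Rioul's proof~\cite{Rioul17}, in the spirit of Barthe's proof of Young's inequality~\cite{Barthe98}, writes $X$ and $Y$ as images of two Gaussian vectors under Kn\"othe maps, rotates the Gaussian pair, and conditions on one of the rotated vectors. Brenier maps can be used instead~\cite{CourtadeFathiPananjady16}. In both versions one needs the existence and some regularity of a transport map in $\R^n$.\footnote{Continuity and positivity of the density do not make this map differentiable when $n\geq2$. If $\gamma$ is the standard normal density and $m$ is continuous and nowhere differentiable, the Kn\"othe map from $\gamma(x_1)\gamma(x_2)$ to $\gamma(x_1)\gamma(x_2-m(x_1))$ is $(x_1,x_2+m(x_1))$.}
\item When $\lambda=1/2$ and $Y$ is symmetric, there is a well-known shortcut; see~\cite{CorderoLedoux10,WangMadiman14}. The vector $\tilde S=(X-Y)/\sqrt2$ is then a second copy of $S$, so that $2h(S)\geq h(S,\tilde S)=h(X)+h(Y)$ by subadditivity. Cordero-Erausquin and Ledoux~\cite{CorderoLedoux10} remark that the general inequality seems to be of a different nature.
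\end{itemize}

We show that on the line, the shortcut works for all admissible $X,Y$ and all $\lambda$, provided the second copy is chosen nonlinearly. If $\Phi,\Psi$ are the quantile functions of $X,Y$ and $(U,V)$ is uniform on the unit square, the two copies are
\begin{equation*}
a\Phi(U)+b\Psi(V)\quad\text{and}\quad a\Phi(V)+b\Psi(1-U),
\end{equation*}
and the only computation is a $2\times2$ determinant. The chain rule takes care of higher dimensions and also leads to the equality case. Compared with~\cite{Rioul17}, the proof of the inequality thus dispenses with the Gaussian reference pair and its rotation invariance, with the Kn\"othe map, and with the smoothing and entropy continuity arguments that reduce general densities to regular ones.

The use of monotone maps, followed by the concavity of the logarithm on a Jacobian, is taken from~\cite{Rioul17}. There is also a precise link with its sequel~\cite{Rioul17a}, where the reference pair $X^*,Y^*$ may be non-Gaussian. Let $\delta(X,Y)$ be the left side of~\eqref{epi} minus the right side. By an identity of Nair recorded in~\cite[\S~VI-D]{Rioul17a}, inequality~(25) of that paper can be rewritten as $\delta(X,Y)+\delta(Y^*,-X^*)\geq0$. It is applied there with one pair Gaussian, so that one term vanishes. The quarter turn amounts to making the two terms \emph{equal} instead, a choice that appears to be new. No result of~\cite{Rioul17} or~\cite{Rioul17a} is used below.

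\section{From Uniform to Not Uniform}

Let $U,V$ be independent and uniform on $(0,1)$. We need two standard facts. The first expresses entropy through the quantile function (see, e.g.,~\cite{Vasicek76}).

\begin{lemma}\label{quantile}
For every admissible real random variable $X$, there is a strictly increasing $\Phi:(0,1)\to\R$ such that $\Phi(U)$ has the law of $X$, $\Phi'>0$ a.e., and
\begin{equation}
h(X)=\E\log\Phi'(U).
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ and $F$ be the density and distribution function of $X$, and put $\Phi(u)=\min\{x:F(x)\geq u\}$. Then $\Phi(u)\leq x$ if and only if $u\leq F(x)$, so $\Phi(U)$ has the law of $X$. As $F$ is continuous, $F(\Phi(u))=u$, so $\Phi$ is strictly increasing, and hence differentiable a.e. Also $F'=f$ outside a null set, which $\Phi(U)$ avoids almost surely since it has a density. Differentiating $F(\Phi(u))=u$ therefore gives $f(\Phi(u))\,\Phi'(u)=1$ a.e. Take logarithms and integrate.
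\end{proof}

The second is the subadditivity $h(S,\tilde S)\leq h(S)+h(\tilde S)$, with the joint entropy written in terms of a Jacobian. It rests on the change of variables formula~\cite[Thm.~263D]{Fremlin}: if a planar map $T$ is one-to-one on a measurable set $D$ and differentiable at each point of $D$, with Jacobian determinant $J$, then $\int_D(r\circ T)\,|J|=\int_{T(D)}r$ for every Borel function $r\geq0$.

\begin{lemma}\label{subadd}
Let $T:(0,1)^2\to\R^2$ be one-to-one and differentiable a.e., with Jacobian determinant $J>0$ a.e. If both components of $(S,\tilde S)=T(U,V)$ are admissible, then
\begin{equation}
\E\log J(U,V)\leq h(S)+h(\tilde S).
\end{equation}
\end{lemma}

\begin{proof}
Let $p,q$ be the densities of $S,\tilde S$, and set $R=p(S)\,q(\tilde S)\,J(U,V)$, which is positive almost surely. Changing variables gives $\E R\leq\iint p(s)q(t)\,\mathrm{d}s\,\mathrm{d}t=1$. Hence $\E\log R\leq\log\E R\leq0$, which is the claim.
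\end{proof}

\section{Proof of the Inequality}

\subsection{One Dimension}

Let $\Phi$ and $\Psi$ be given by Lemma~\ref{quantile} for $X$ and $Y$, and define $(S,\tilde S)=T(U,V)$ by
\begin{equation}\label{turn}
\begin{cases}
S=a\Phi(U)+b\Psi(V)\\
\tilde S=a\Phi(V)+b\Psi(1-U).
\end{cases}
\end{equation}
The quarter turn $(u,v)\mapsto(v,1-u)$ preserves the uniform law on the square, so both $S$ and $\tilde S$ have the law of $aX+bY$.

The map $T$ is one-to-one. Indeed, between two distinct points with the same value of $S$, one of $u,v$ strictly increases and the other strictly decreases, and both changes move $\tilde S$ strictly in the same direction. Moreover, $T$ is differentiable a.e., with
\begin{align}
J(u,v)&=\det\begin{pmatrix}a\Phi'(u)&b\Psi'(v)\\-b\Psi'(1-u)&a\Phi'(v)\end{pmatrix}\notag\\
&=\lambda\,\Phi'(u)\Phi'(v)+(1-\lambda)\,\Psi'(1-u)\Psi'(v)>0.
\end{align}
By Lemma~\ref{subadd}, the concavity of the logarithm and Lemma~\ref{quantile},
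\begin{align}
2h(S)&\geq\E\log J(U,V)\notag\\
&\geq\lambda\,\E\log\{\Phi'(U)\Phi'(V)\}\notag\\
&\qquad+(1-\lambda)\,\E\log\{\Psi'(1-U)\Psi'(V)\}\notag\\
&=2\lambda h(X)+2(1-\lambda)h(Y).
\end{align}
This is~\eqref{epi} for $n=1$.

\begin{remark}
Taking $a=b=1$ in~\eqref{turn} gives Shannon's form for $n=1$ directly. Then $J=A+B$ with $\E\log A=2h(X)$ and $\E\log B=2h(Y)$, and Jensen's inequality gives $e^{\E\log(A/J)}+e^{\E\log(B/J)}\leq1$. Therefore
\begin{equation*}
e^{2h(X)}+e^{2h(Y)}\leq e^{\E\log J}\leq e^{2h(X+Y)}.
\end{equation*}
The two entropy powers come from the two terms of the determinant.
\end{remark}

\subsection{Several Dimensions}

We use induction on $n$, as Stam did~\cite{Stam59}. Split the coordinates into two nonempty blocks, and write $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$ and $S_i=aX_i+bY_i$. Given $(X_1,Y_1)=(x_1,y_1)$, the vectors $X_2$ and $Y_2$ are independent, and their laws are those of $X_2$ given $X_1=x_1$ and of $Y_2$ given $Y_1=y_1$. Almost all of these conditional laws are admissible, and so are $X_1$ and $Y_1$ (see the Appendix). Thus
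\begin{align}
h(S)&=h(S_1)+h(S_2|S_1)\notag\\
&\geq h(S_1)+h(S_2|X_1,Y_1)\label{cond}\\
&\geq\lambda h(X_1)+(1-\lambda)h(Y_1)\notag\\
&\qquad+\lambda h(X_2|X_1)+(1-\lambda)h(Y_2|Y_1)\label{blocks}\\
&=\lambda h(X)+(1-\lambda)h(Y).\notag
\end{align}
Here~\eqref{cond} holds because $S_1$ is a function of $(X_1,Y_1)$, and~\eqref{blocks} is the induction hypothesis, applied to the first block and conditionally to the second. Hence~\eqref{epi} holds in every dimension.

\section{The Equality Case}

If $X$ and $Y$ are Gaussian with a common covariance, then $S$ is Gaussian with that covariance, and the three entropies in~\eqref{epi} coincide.

For the converse we combine three familiar devices. An extremal pair is coupled with a Gaussian one, as is done for Brascamp--Lieb inequalities~\cite{Barthe98b}. A conditional independence is read off a tight chain rule, as in~\cite{GengNair14,AnantharamJogNair19}. This leads to the functional equation that also governs equality in Stam's approach~\cite{Stam59,CarlenSoffer91,Dytso17}.

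Suppose that $X,Y$ achieve equality. Let $Z,Z'$ be standard Gaussian vectors in $\R^n$ with $X,Y,Z,Z'$ independent, and consider the independent admissible vectors in $\R^{2n}$
\begin{equation*}
(X_1,X_2)=(X+Z,Z),\qquad(Y_1,Y_2)=(Y+Z',Z').
\end{equation*}
For these, $(S_1,S_2)=(S+Z'',Z'')$, where $Z''=aZ+bZ'$ is standard Gaussian and independent of $S$. The map $(x,z)\mapsto(x+z,z)$ preserves volume, so the three entropies are $h(X)$, $h(Y)$ and $h(S)$, each increased by $h(Z)$. The new pair therefore achieves equality in~\eqref{epi}, and hence in~\eqref{cond}. This means that $S_2$ is conditionally independent of $(X_1,Y_1)$ given $S_1$, so that almost surely
\begin{equation}\label{means}
\begin{split}
\E(Z''|S_1)&=\E(Z''|X_1,Y_1)\\
&=a\,\E(Z|X_1)+b\,\E(Z'|Y_1).
\end{split}
\end{equation}

Let $\gamma$ be the density of $Z$. The density $f(x)=\E\,\gamma(x-X)$ of $X_1$ is positive and smooth, since $\gamma$ is positive with bounded derivatives of all orders. From $\nabla\gamma(z)=-z\gamma(z)$ we get
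\begin{equation*}
-\nabla\log f(x)=\frac{\E\{(x-X)\gamma(x-X)\}}{\E\,\gamma(x-X)}=\E(Z|X_1=x).
\end{equation*}
The same applies to the densities $g$ of $Y_1$ and $p$ of $S_1$. Thus~\eqref{means} says that
\begin{equation}
\nabla\log p(ax+by)=a\nabla\log f(x)+b\nabla\log g(y)
\end{equation}
for almost all $(x,y)$, and so for all $(x,y)$ by continuity. Differentiating in $x$, and separately in $y$, gives
\begin{equation}
(\nabla^2\log f)(x)=(\nabla^2\log p)(ax+by)=(\nabla^2\log g)(y).
\end{equation}
As $x$ and $y$ are arbitrary, $\log f$ and $\log g$ have the same constant Hessian, which is negative definite because $f$ is integrable. So $X+Z$ and $Y+Z'$ are Gaussian with a common covariance $\mathbf{K}$. Dividing their characteristic functions by that of $Z$ shows that $X$ and $Y$ are Gaussian with covariance $\mathbf{K}-\mathbf{I}$. The Theorem is proved.\hfill\qedsymbol

\appendix

The following routine fact shows that the entropies used above are well defined.

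\begin{proposition}
If $W$ has a density and finite second moments, then $h(W)$ is defined in $[-\infty,+\infty)$. For any splitting $W=(W_1,W_2)$, the same is true of $h(W_2|W_1)$, which is the average of the entropies $h(W_2|W_1=w_1)$, and
\begin{equation}\label{chain}
h(W)=h(W_1)+h(W_2|W_1).
\end{equation}
If $W$ is admissible, then so are $W_1$ and almost all conditional laws of $W_2$ given $W_1$.
\end{proposition}

\begin{proof}
Write $f$ for the joint, marginal and conditional densities, and let $q(w)$ be the probability density proportional to $e^{-\|w\|}$. Since $\log t\leq t$,
\begin{equation*}
-\log f(W_2|W_1)\leq-\log q(W_2)+\frac{q(W_2)}{f(W_2|W_1)}.
\end{equation*}
The first term on the right is integrable, and the second is nonnegative with mean at most $1$. So $-\log f(W_2|W_1)$ has an integrable positive part. The same bound without conditioning applies to $-\log f(W_1)$ and $-\log f(W)$. We may therefore take expectations in $\log f(W)=\log f(W_1)+\log f(W_2|W_1)$ to obtain~\eqref{chain}, and Fubini's theorem expresses $h(W_2|W_1)$ as the stated average.

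If $h(W)$ is finite, neither term on the right of~\eqref{chain} can be $-\infty$. The conditional entropies and conditional second moments then have finite averages, so almost all of them are finite.
\end{proof}

\end{document}
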